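\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pac}{\mathcal{P}^{\mathsf{ac}}}
\newcommand{\independent}{\mathrel{\perp\mkern-11mu\perp}}
\newcommand{\mypara}[1]{\vspace{0.5em}\noindent\textbf{#1.}}

\begin{document}

\title{A Short Proof of the Hardness of Conditional Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether a response has the same conditional distribution, given continuous covariates, in two populations. Lee, Cha and Kim showed that a level-$\alpha$ test for this problem has power at most $\alpha$ against every alternative. Their proof is a reduction to the Shah--Peters theorem on conditional independence testing. We give a direct proof in two short steps. First, conditioning on the event that a fixed set separates the covariates of the two samples turns any alternative into a limit of null distributions. Second, when this set is chosen by fair coin flips on a shrinking grid, the event becomes independent of the data. The only tools are Fubini's theorem and bounded convergence. The same argument also proves the Shah--Peters theorem, and it bounds the power of tests that assume a bounded density ratio.
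\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setup}
This paper concerns the limits of conditional two-sample testing, in which two populations are compared after adjusting for covariates. The problem arises, for example, when one checks whether training and test data differ only by a covariate shift. Knowing what no test can do tells us which kinds of assumptions a useful method must make.

Let $n_1,n_2,d_X,d_Y$ be positive integers and put $n=n_1+n_2$. For $j\in\{1,2\}$, the $j$th sample $\{(X_i^{(j)},Y_i^{(j)})\}_{i=1}^{n_j}$ is drawn i.i.d.\ from a distribution $P_{XY}^{(j)}$ on $\mR^{d_X}\times\mR^{d_Y}$, and the two samples are independent. Write $P_X^{(j)}$ for the covariate distribution and $P_{Y|X}^{(j)}$ for the conditional distribution of the response. The null hypothesis is
\begin{align}\label{eq:null}
H_0:\quad P_{Y|X}^{(1)}(\cdot\mid x)=P_{Y|X}^{(2)}(\cdot\mid x)\quad\text{for $P_X^{(1)}$-almost every $x$.}
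\end{align}
\citet{lee2024} study it under the standing assumption that $P_X^{(1)}$ and $P_X^{(2)}$ are mutually absolutely continuous. We call this assumption \emph{overlap}.

\subsection{An Overview of Our Results}
Our main contribution is a short, self-contained proof of the hardness theorem of \citet[Theorem~1]{lee2024}, restated below as Theorem~\ref{thm:main}. The constructions behind the original proof produce a null distribution by moving each observation slightly. Much of the work lies in showing that an arbitrary measurable test cannot detect the move. We produce null distributions by conditioning, which moves nothing. Absolute continuity, the support constraint and the two sample sizes are then preserved automatically. The proof needs no truncation, coupling, density bound, approximation of the test or concentration inequality, and it uses no earlier hardness result.

Two further results follow from the same argument; neither is needed for Theorem~\ref{thm:main}. Section~\ref{sec:cit} recovers the theorem of \citet{shah2020} on which the original proof depends. Section~\ref{sec:ratio} shows that a test which is valid when the covariate density ratio lies in $[1/C,C]$ has power at most $\alpha(1+1/C)^n$, and that this is sharp for balanced samples. All proofs are in Appendix~\ref{sec:proofs}.

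\subsection{Literature Review}
\citet[Theorem~2]{shah2020} proved that conditional independence cannot be tested nontrivially among distributions with Lebesgue densities. They encode a discretized variable in the low-order digits of the conditioning variable, bound the density of the perturbed sample, and approximate the rejection region. \citet[Theorem~3.3 and Corollary~3.4]{neykov2021} gave a simpler proof based on a related coupling. \citet{lee2024} transfer the result to fixed sample sizes by embedding the two samples in a larger i.i.d.\ labelled sample. They also adapt the coupling of \citet{neykov2021} to respect overlap and the marginal distribution of the label.

A much shorter argument resamples from a large ghost sample; see \citet[Theorem~1]{kim2022}, who build on \citet{barber2020}, and \citet[Theorem~13.3]{angelopoulos2024}. It requires the test to be valid at discrete null distributions. As \citet[Remark~2]{kim2022} point out, the resulting statement is weaker in this respect, and Theorem~\ref{thm:main} makes no such assumption. More recently, \citet{boeken2026} ruled out consistent finite-precision tests of conditional independence. \citet{sutherland2026} ruled out consistent tests with pointwise asymptotic level, using oscillating null densities that converge to specially constructed alternatives.

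Some ingredients of our proof are familiar. Assigning independent random values to the cells of a fine partition is a standard lower-bound device, in the spirit of \citet{robins1997}. The role of collisions among covariates is explained by \citet{kim2022}. Mixing over disjoint covariate regions preserves conditional independence, as recorded in \citet[Lemma~5.1]{sutherland2026}. For i.i.d.\ data with a binary treatment, \citet[Appendix~A]{tao2026} also begin an impossibility argument by cutting the covariate space into many cells. We have seen only the opening of that argument, and it may share further steps with ours. What we add is the use of a separation event: conditioning on it handles fixed sample sizes directly and leaves no error term to estimate.

\section{Hardness Result}\label{sec:hardness}
For $M\in(0,\infty]$, let $\Pac_M$ consist of the pairs $P=(P_{XY}^{(1)},P_{XY}^{(2)})$ whose members have Lebesgue densities and are supported in the $\ell_\infty$ ball of radius $M$ about the origin. The ball may be taken open or closed. Let $\Pac_{0,M}$ consist of the pairs in $\Pac_M$ that satisfy both overlap and \eqref{eq:null}. We identify a possibly randomized test with its rejection probability given the data, so a test is a measurable function of the data with values in $[0,1]$.

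\begin{theorem}[Lee, Cha and Kim]\label{thm:main}
Fix $n_1,n_2\geq1$, $\alpha\in(0,1)$ and $M\in(0,\infty]$. If a test $\phi$ satisfies $\mE_P(\phi)\leq\alpha$ for every $P\in\Pac_{0,M}$, then
\begin{align*}
\mE_P(\phi)\leq\alpha\quad\text{for every }P\in\Pac_M.
\end{align*}
\end{theorem}

Validity is assumed only at null pairs with overlap, while the conclusion covers all alternatives, with or without overlap. The statement therefore gives Theorem~1 of \citet{lee2024} whether or not overlap is made part of their distribution classes.

The proof in Appendix~\ref{sec:proof-main} rests on the following idea. Suppose that all covariates of the first sample fall in a set $S$ and all covariates of the second fall outside it. A single conditional distribution then explains both samples: use $P_{Y|X}^{(1)}$ on $S$ and $P_{Y|X}^{(2)}$ elsewhere. So, given this event, a valid test rejects with probability at most $\alpha$. If $S$ is chosen by coin flips on a grid fine enough to isolate the covariates, the event has probability $2^{-n}$ whatever the data are. In the limit, conditioning on it changes nothing.

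The null pairs in the proof use, at each $x$, one of the two conditional distributions of the alternative. Hence the theorem remains true if both classes are restricted by requiring every $P_{Y|X}^{(j)}(\cdot\mid x)$ to belong to a given family. For example, with $M=\infty$ and $d_Y=1$, it holds within the model $Y^{(j)}\mid X^{(j)}=x\sim N(m_j(x),1)$ for measurable $m_j$ with $|m_j|\leq1$.

\section{Extension to Conditional Independence Testing}\label{sec:cit}
In this section the data are $n$ i.i.d.\ copies of $(X,Y,Z)\in\mR^{d_X}\times\mR^{d_Y}\times\mR^{d_Z}$. Put $d=d_X+d_Y+d_Z$, and let $\mathcal{E}_M$ be the class of distributions that have a Lebesgue density and are supported in $(-M,M)^d$.

\begin{theorem}[Shah and Peters]\label{thm:cit}
If a test $\psi$ satisfies $\mE_P(\psi)\leq\alpha$ for every $P\in\mathcal{E}_M$ under which $Y\independent Z\mid X$, then $\mE_P(\psi)\leq\alpha$ for every $P\in\mathcal{E}_M$.
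\end{theorem}

The one additional step is to approximate the density by a step function, after which the cell containing $Z$ plays the role of the sample label.

\section{Extension to Bounded Density Ratios}\label{sec:ratio}
We return to two samples. One of the testing frameworks of \citet{lee2024} relies on the density ratio $r_X=dP_X^{(1)}/dP_X^{(2)}$ being well behaved. Our proof shows how much power can be gained from a bound on $r_X$ alone. For $C\in[1,\infty)$, let $\Pac_{0,M}(C)$ consist of the pairs in $\Pac_{0,M}$ with $1/C\leq r_X\leq C$ almost surely.

\begin{theorem}\label{thm:ratio}
If a test $\phi$ satisfies $\mE_P(\phi)\leq\alpha$ for every $P\in\Pac_{0,M}(C)$, then
\begin{align*}
\mE_P(\phi)\leq\min\bigl\{1,\ \alpha(1+1/C)^n\bigr\}\quad\text{for every }P\in\Pac_M.
\end{align*}
When $n_1=n_2$, equality holds for some such test and some alternative with $r_X\equiv1$.
\end{theorem}

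In particular, the power is at most $\alpha e^{n/C}$, so the assumption is of little help while $n$ is small compared with $C$.

\section{Conclusion}
The hardness of conditional two-sample testing follows from two facts: samples with separated covariates are compatible with the null, and a fine random set separates all configurations of distinct covariates with the same probability. These facts also give the Shah--Peters theorem and a power bound under bounded density ratios. That bound concerns the most favorable alternative, and we have not determined the best power against a prescribed one.

\appendix

\mypara{Overview}
Appendix~\ref{sec:proof-main} contains the whole proof of Theorem~\ref{thm:main}. Appendices~\ref{sec:proof-cit} and~\ref{sec:proof-ratio} adapt it to the two extensions.

\mypara{Notation}
We write $[K]=\{1,\ldots,K\}$ and $\one(A)$ for the indicator of $A$. The \emph{$k$-grid} is the partition of $\mR^{d_X}$ into the countably many cubes $k^{-1}(m+[0,1)^{d_X})$, $m\in\mathbb{Z}^{d_X}$.

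\section{Proofs}\label{sec:proofs}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of Theorem 1}}\label{sec:proof-main}
\begin{proof}
Fix $P\in\Pac_M$. For a Borel set $S\subseteq\mR^{d_X}$, define the event
\begin{align*}
A_S:=\bigl\{X_i^{(1)}\in S\text{ for all }i\in[n_1]\bigr\}\cap\bigl\{X_i^{(2)}\notin S\text{ for all }i\in[n_2]\bigr\}.
\end{align*}

\mypara{(i) Conditioning on separation}
We claim that, for every $S$,
\begin{align}\label{eq:key}
\mE_P\bigl\{(\phi-\alpha)\one(A_S)\bigr\}\leq0.
\end{align}
We may assume $\mP_P(A_S)>0$. The event $A_S$ constrains each observation separately. Given $A_S$, the data are therefore two independent i.i.d.\ samples of sizes $n_1$ and $n_2$ from
\begin{align*}
Q^{(1)}:=P_{XY}^{(1)}(\cdot\mid X\in S)\quad\text{and}\quad Q^{(2)}:=P_{XY}^{(2)}(\cdot\mid X\notin S).
\end{align*}
To obtain overlap, take $t\in(0,1)$ and form the pair
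\begin{align*}
Q_t:=\bigl((1-t)Q^{(1)}+tQ^{(2)},\ \ tQ^{(1)}+(1-t)Q^{(2)}\bigr).
\end{align*}
The kernel equal to $P_{Y|X}^{(1)}$ on $S$ and to $P_{Y|X}^{(2)}$ off $S$ is a conditional distribution of $Y$ given $X$ under both $Q^{(1)}$ and $Q^{(2)}$, and hence under both mixtures. The two mixtures have the same null sets, so overlap holds. Both are absolutely continuous with respect to $P_{XY}^{(1)}+P_{XY}^{(2)}$, so they have Lebesgue densities and are supported in the ball. Thus $Q_t\in\Pac_{0,M}$. Since the $j$th mixture is at least $(1-t)Q^{(j)}$ as a measure and $\phi\geq0$,
\begin{align}\label{eq:mix}
\alpha\geq\mE_{Q_t}(\phi)\geq(1-t)^n\,\mE_P(\phi\mid A_S).
\end{align}
Letting $t\downarrow0$ proves \eqref{eq:key}.

\mypara{(ii) Averaging over the separating set}
Form a random set $S$ by including each cube of the $k$-grid with probability $1/2$, independently of the other cubes and of the data. Let $w_k\in[0,1]$ be the probability of $A_S$ over these coin flips, with the data held fixed. Averaging \eqref{eq:key} over the coin flips gives, by Fubini's theorem,
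\begin{align*}
\mE_P\bigl\{(\phi-\alpha)w_k\bigr\}\leq0.
\end{align*}
The $n$ covariates are independent and have densities, so almost surely they are distinct, and hence lie in $n$ different cubes for all large $k$. In that case $A_S$ prescribes the outcomes of $n$ different coins, and $w_k=2^{-n}$. Letting $k\to\infty$, bounded convergence yields $2^{-n}\,\mE_P(\phi-\alpha)\leq0$.
\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:cit}}{Proof of Theorem 2}}\label{sec:proof-cit}
\begin{proof}
If $P$ and $P'$ have densities $f$ and $f'$, then $|\mE_P(\psi)-\mE_{P'}(\psi)|\leq n\|f-f'\|_1$. Every density in $\mathcal{E}_M$ is an $L^1$ limit of densities that are constant on the cells of a cubic grid and have compact support in $(-M,M)^d$. It therefore suffices to treat $P\in\mathcal{E}_M$ with a density of the form
\begin{align*}
f(x,y,z)=\sum_{\ell=1}^K f_\ell(x,y)\,\one(z\in B_\ell),
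\end{align*}
where $B_1,\ldots,B_K$ are disjoint cubes in $\mR^{d_Z}$.

For a Borel map $g:\mR^{d_X}\to[K]$, let $A_g:=\{Z_i\in B_{g(X_i)}\text{ for all }i\in[n]\}$. If $\mP_P(A_g)>0$, then given $A_g$ the observations are i.i.d.\ with density proportional to
\begin{align*}
f_{g(x)}(x,y)\cdot\one(z\in B_{g(x)}).
\end{align*}
This distribution belongs to $\mathcal{E}_M$. It satisfies $Y\independent Z\mid X$, because its density is a function of $(x,y)$ times a function of $(x,z)$. Hence $\mE_P\{(\psi-\alpha)\one(A_g)\}\leq0$ for every $g$.

Now let $g$ be constant on each cube of the $k$-grid, with i.i.d.\ uniform values in $[K]$ drawn independently of the data. Almost surely each $Z_i$ lies in exactly one $B_\ell$ and the $X_i$ are distinct. The probability of $A_g$ given the data then equals $K^{-n}$ for all large $k$. Fubini's theorem and bounded convergence give $K^{-n}\,\mE_P(\psi-\alpha)\leq0$.
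\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:ratio}}{Proof of Theorem 3}}\label{sec:proof-ratio}
\begin{proof}
Put $\beta:=\alpha(1+1/C)^n$.

\mypara{(i) Upper bound}
In Appendix~\ref{sec:proof-main}, fix $t=1/(1+C)$. The covariate density ratio of $Q_t$ equals $C$ on $S$ and $1/C$ off $S$, so $Q_t\in\Pac_{0,M}(C)$ and \eqref{eq:mix} still holds. This gives \eqref{eq:key} with $\beta$ in place of $\alpha$. Step~(ii) of that proof then gives $\mE_P(\phi)\leq\beta$.

\mypara{(ii) Sharpness}
Let $n_1=n_2=n/2$ and $B:=\{y\in\mR^{d_Y}:y_1>0\}$. Let $E$ be the event that all responses of the first sample lie in $B$ and all responses of the second lie outside $B$, and set $\phi:=\min\{1,\beta\}\one(E)$.

For $P\in\Pac_{0,M}(C)$, write $a:=P_{XY}^{(1)}(Y\in B)$ and $b:=P_{XY}^{(2)}(Y\notin B)$. Under the null, the ratio of the joint densities is $r_X$, so $a\leq C(1-b)$ and $b\leq C(1-a)$. Adding these inequalities gives $(a+b)/2\leq C/(1+C)$. Therefore
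\begin{align*}
\mE_P(\phi)\leq\beta(ab)^{n/2}\leq\beta\Bigl(\frac{a+b}{2}\Bigr)^n\leq\alpha,
\end{align*}
and $\phi$ is valid over $\Pac_{0,M}(C)$.

For the alternative, let $X$ be uniform on the same cube in both populations. Let $Y$ be independent of $X$, uniform on a cube inside $B$ in the first population and on a cube outside $B$ in the second. Choose the cubes close enough to the origin that the pair belongs to $\Pac_M$. Then $r_X\equiv1$ and $E$ has probability one, so the power is $\min\{1,\beta\}$.
\end{proof}

\end{document}
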